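\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Balancing distribution networks with inexact clocks:\\ linear internal models must form a cactus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider linear time-invariant edge controllers that exactly balance a distribution network under sinusoidal demand, and ask which of them keep the flows uniformly bounded when their clock rates have small constant errors. The edges that model a given nonzero frequency must form a spanning cactus. Each of its cycles must carry one simple pole, while the remaining poles have even order and obey a phase condition. Under a normalization of the controllers, these conditions are also sufficient. It follows that such a design can survive every single edge failure if and only if the network has a spanning cactus without bridges, which for cubic graphs means a Hamiltonian cycle. No such design survives every double failure. For the standard passive controllers, the worst balancing error under vanishing clock errors is computed exactly.
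\end{abstract}

\section{Introduction}

A distribution network can be balanced under unknown periodic demand by controllers that sit on the edges and contain a model of the demand \cite{DP}. The design in \cite{DP} places one copy of this model on each edge of a spanning tree. The choice of a tree appears there as a convenient way to select a solution of the regulator equations, and it has an evident drawback: balancing is lost when one tree edge fails. The natural remedy is to add more copies. However, each copy runs on its own clock, and no two clocks agree exactly. This paper asks how much redundancy is compatible with that fact.

{\it Main contribution.} We allow arbitrary finite-dimensional linear time-invariant controllers at the edges, without communication. A design is called robust if it balances the network when the clocks are exact and keeps the flows uniformly bounded under all sufficiently small constant clock errors. The demand has at least one nonzero frequency, and a single source is enough for all the negative results.

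Theorem~\ref{th1} gives necessary conditions for robustness, which are also sufficient under a normalization (Assumption~\ref{as}). With simple poles, the spanning tree of \cite{DP} is the only possibility. Cycles are possible with poles of higher order, but a parity obstruction prevents two cycles from sharing an edge. Theorem~\ref{th2} then determines the networks on which a robust design can survive any one edge failure, and shows that on no network can it survive any two. Recognizing the former networks is NP-complete. Theorem~\ref{th3} quantifies what happens when the standard passive controllers are placed on cycles. If they are placed on all edges of a bridgeless network, arbitrarily small clock errors can produce a larger balancing error than using no internal model at all.

{\it Literature review.} The internal model principle is due to Francis and Wonham \cite{FW}. The approach of \cite{DP} was extended to nonlinear nodes and optimal routing in \cite{BDP}, and to capacity constraints in \cite{BDA}. In \cite{BDP} every edge may carry an internal model, and the models are exact. The robustness of regulators that embed an internal model is studied in \cite{BAM}, and regulation under loop failures in \cite{LS}.

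The closest precedent for our negative results is the conflict between decentralized integrators under measurement bias or clock drift, known from frequency control in power systems. Leaky integrators \cite{Wetal} and distributed schemes \cite{KSR} have been proposed as remedies. That conflict concerns constant signals. In our model a clock error only rescales the gain of an integrator, and the obstruction comes from the nonzero frequencies. For passive controllers, the mechanism is the classical antiresonance between two neighboring resonances of a lossless circuit \cite{Fos}. The sensitivity of periodic agreement to transmission delays was recently established in \cite{BM}. To our knowledge, the admissible placements and orders of independently clocked internal models have not been determined before.

Section~\ref{s2} states the problem, and Section~\ref{s3} characterizes the robust regulators. Edge failures are treated in Section~\ref{s4} and passive regulators in Section~\ref{s5}. Section~\ref{s6} concludes.

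\section{Distribution networks with inexact clocks}\label{s2}

Let $G=(V,E)$ be a connected undirected graph without loops, with $n\ge2$ nodes and incidence matrix $B$. As in \cite{DP}, the stored quantities $x$, the flows $\lambda$ and the measurements $z$ satisfy
\begin{equation}\label{net}
\dot x=B\lambda+d,\qquad z=B^Tx .
\end{equation}
Let $\Omega=-\Omega\subset\R$ be a finite set that contains a nonzero frequency. The demand and supply are
\[
d(t)=\sum_{\omega\in\Omega}p_\omega e^{i\omega t},\qquad p_{-\omega}=\overline{p_\omega},\qquad |d|:=\sum_{\omega\in\Omega}\|p_\omega\| .
\]
Here $p_\omega\in\C^n$ is an arbitrary vector supported on a given nonempty set of nodes $V_\omega=V_{-\omega}$. This is the situation of \cite{DP} when each disturbance acts at one node and has its own skew-symmetric exosystem. By linearity we may also use the complex demands $e_je^{i\omega t}$, where $j\in V_\omega$ and $e_j$ is the $j$th unit vector.

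The controller of edge $k$ runs at a constant rate $\tau_k=1+\delta_k>0$:
\begin{equation}\label{ctr}
\dot\eta_k=\tau_k(\Phi_k\eta_k+\Lambda_kz_k),\qquad
\lambda_k=\Psi_k\eta_k+\Gamma_kz_k .
\end{equation}
The matrices are real and the dimensions are arbitrary. A \emph{design} is a choice of these matrices for all edges. We write $\|\delta\|=\max_k|\delta_k|$.

\medskip\noindent{\bf Robust load balancing.} A design is \emph{robust} if it has the following two properties.
\begin{itemize}
\item[(R1)] For $\delta=0$, every solution of \eqref{net}, \eqref{ctr} satisfies $z(t)\to0$.
\item[(R2)] There are $\epsilon,c>0$ such that, for $\|\delta\|\le\epsilon$, every solution satisfies
\[
\sup_{t\ge0}\|\lambda(t)\|\le c\,\big(\|x(0)\|+\|\eta(0)\|+|d|\big).
\]
\end{itemize}
Property (R1) is the problem posed in \cite{DP}. Property (R2) asks that, for bounded data, some finite edge capacity suffice for some positive clock tolerance.

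Define
\[
Y_k(s)=-\Gamma_k-\Psi_k(sI-\Phi_k)^{-1}\Lambda_k,
\]
and let $F_\omega$ be the set of edges for which $Y_k$ has a pole at $i\omega$. These are the edges that model the frequency $\omega$. For $k\in F_\omega$, the order $r_k\ge1$ and the coefficient $\alpha_k\ne0$ of the pole are defined by
\[
Z_k(s):=1/Y_k(s)=\alpha_k(s-i\omega)^{r_k}\big(1+O(s-i\omega)\big).
\]
We identify a set of edges with the spanning subgraph that it defines. Thus ``$F_\omega$ is connected'' means that it connects all of $V$. A \emph{cactus} is a connected graph in which every edge lies on at most one cycle. A \emph{bridge} is an edge that lies on no cycle.

To remove the average of $x$, take a real $(n-1)\times n$ matrix $Q$ with $QQ^T=I$ and $Q^TQ=I-\one\one^T/n$. Put $y=Qx$ and $D=QB$, and let $q_k$ be the columns of $D$. Then $z=D^Ty$ and $Q^TD=B$. The Laplace transforms of a solution satisfy
\begin{equation}\label{lap}
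\begin{pmatrix}sI&-D\\ YD^T&I\end{pmatrix}
\begin{pmatrix}\hat y\\ \hat\lambda\end{pmatrix}
=\begin{pmatrix}h\\ g\end{pmatrix},\qquad
\begin{array}{l}
h=y(0)+Q\hat d,\\
g_k=\Psi_k(sI-\tau_k\Phi_k)^{-1}\eta_k(0),
\end{array}
\end{equation}
where $Y=\operatorname{diag}(Y_k(s/\tau_k))$. Let $M(s,\delta)=sI+DYD^T$, and let $Y_A=\prod_{k\in A}Y_k(s/\tau_k)$ for $A\subseteq E$. Expansion in principal minors shows that the determinant of \eqref{lap} is
\begin{equation}\label{det}
\Delta(s,\delta)=\det M=\sum_{A\text{ forest}}\det(B_A^TB_A)\,s^{\,n-1-|A|}\,Y_A .
\end{equation}
By the matrix-tree theorem, the coefficient of $Y_T$ is $n$ for every spanning tree $T$.

\section{Robust regulators at the edges}\label{s3}

We first derive necessary conditions. Fix $\omega\in\Omega$ and $j\in V_\omega$, and consider the response to $d=e_je^{i\omega t}$ from zero initial conditions. For $s=i\omega+\sigma$ with $\sigma>0$, put $\xi=\sigma\hat y(s)$ and $\ell=\sigma\hat\lambda(s)$. Wherever the terms are finite, \eqref{lap} gives
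\begin{equation}\label{abel}
B\ell=\one/n-e_j+sQ^T\xi,\qquad \ell_k=-Y_k(s/\tau_k)\,q_k^T\xi .
\end{equation}

\begin{lemma}\label{l1}
If (R1) holds, then $F_\omega$ is connected for every $\omega\in\Omega$.
\end{lemma}

\begin{proof}
Let $\delta=0$ and $\sigma\to0$. Since $y(t)\to0$, we have $\xi\to0$. Hence $\ell_k\to0$ for $k\notin F_\omega$. Let $U$ be the node set of the component of $F_\omega$ that contains $j$. Summing the first equation of \eqref{abel} over $U$ gives $|U|/n=1$ in the limit.
\end{proof}

We say that the \emph{cycle condition} holds at $\omega\neq0$ if every cycle of $F_\omega$ has exactly one edge $a$ with $r_a=1$, and each other edge $b$ of that cycle satisfies
\begin{equation}\label{cyc}
r_b\text{ is even},\qquad (-1)^{r_b/2}\re(\alpha_b/\alpha_a)>0 .
\end{equation}

\begin{lemma}\label{l2}
A robust design satisfies the cycle condition at every nonzero $\omega\in\Omega$.
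\end{lemma}

\begin{proof}
{\it Step 1: isolating a cycle.} Let $C$ be a cycle of $F_\omega$. Orient its edges in the same direction around it, which does not alter the $Y_k$. By Lemma~\ref{l1} there is a connected $F'\subseteq F_\omega$ whose only cycle is $C$. Fix a real flow $f$ supported on $F'$ with $Bf=\one/n-e_j$.

The numbers $f_k$, $k\in C$, are pairwise distinct. Indeed, two edges $a,b\in C$ form a cut of $F'$. If $U$ is the side that does not contain $j$, then $f_a-f_b=\pm|U|/n\neq0$.

For $k\notin F'$, fix $|\delta_k|\le\epsilon$ so that $i\omega/\tau_k$ is not a pole of $Y_k$. This is possible because $\omega\ne0$. For $k\in F'\setminus C$, set $\delta_k=0$. For $k\in C$, set $1/\tau_k=1+\theta_k/\omega$ with $\theta_k$ real and small, and write $v_k=\sigma+i\theta_k$. Then $s/\tau_k-i\omega=v_k+\sigma\theta_k/\omega$, so
\[
Z_k(s/\tau_k)=\alpha_kv_k^{r_k}\big(1+O(|v_k|)\big).
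\]
Suppose that $v\to0$ along a sequence with $\sigma>0$, and that $v_k^{r_k}/\rho\to\beta_k$ for all $k\in C$ and some sequence of numbers $\rho>0$. We claim that
\begin{equation}\label{key}
\Big|\sum_{k\in C}\alpha_kf_k\beta_k\Big|\le c'\Big|\sum_{k\in C}\alpha_k\beta_k\Big|,
\end{equation}
where $c'$ does not depend on the sequence.

By (R2), $\|\ell\|$ is bounded by a constant independent of the sequence. For $k\in F'$ we get $q_k^T\xi=-Z_k\ell_k\to0$. As $F'$ is connected, $\xi\to0$, and hence $\ell_k\to0$ for $k\notin F'$. By \eqref{abel}, a subsequence of $\ell$ converges to $f+\gamma\one_C$, with $|\gamma|\le c'$. Since $\sum_{k\in C}q_k=0$, we have $\sum_{k\in C}Z_k\ell_k=0$. Dividing by $\rho$ and passing to the limit gives $\sum_{k\in C}\alpha_k\beta_k(f_k+\gamma)=0$, which proves \eqref{key}.

{\it Step 2: the lowest order occurs once.} Let $r=\min_{k\in C}r_k$ and $J=\{k\in C:r_k=r\}$. For $\re\nu>0$ and real $\vartheta_k$, take $v_k=t(\nu+i\vartheta_k)$ and $\rho=t^r$, with $t\downarrow0$. Then \eqref{key} reads
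\begin{equation}\label{hom}
\Big|\sum_{k\in J}\alpha_kf_k(\nu+i\vartheta_k)^r\Big|\le c'\Big|\sum_{k\in J}\alpha_k(\nu+i\vartheta_k)^r\Big| .
\end{equation}
By continuity and the symmetry $(\nu,\vartheta)\mapsto(-\nu,-\vartheta)$, this holds for all $\nu\in\C$. A bounded rational function is constant, so for each $\vartheta$ there is $\gamma\in\C$ with
\[
\sum_{k\in J}\alpha_k(f_k-\gamma)(\nu+i\vartheta_k)^r=0\quad\text{for all }\nu .
\]
(If the right side of \eqref{hom} vanishes identically, any $\gamma$ will do.)

Suppose that $J$ contains two edges $a,b$. Take $\vartheta_a=1$, $\vartheta_b=-1$ and all other entries zero. The polynomials $(\nu+i)^r$ and $(\nu-i)^r$ are linearly independent, and for $r\ge2$ they remain so when $\nu^r$ is added. If $|J|=2$ or $r\ge2$, we obtain $f_a=\gamma=f_b$, a contradiction.

In the remaining case $r=1$ and $J$ contains three edges $a,b,l$. Setting $\nu=0$ in \eqref{hom} shows that, for real $\vartheta$,
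\begin{equation}\label{imp}
\sum_{k\in J}\alpha_k\vartheta_k=0\quad\Longrightarrow\quad\sum_{k\in J}\alpha_kf_k\vartheta_k=0 .
\end{equation}
Three complex numbers are linearly dependent over $\R$, so some $\vartheta\ne0$ supported on $\{a,b,l\}$ satisfies both equations. Then $(\alpha_a\vartheta_a,\alpha_b\vartheta_b,\alpha_l\vartheta_l)$ is a nonzero multiple of $(f_b-f_l,f_l-f_a,f_a-f_b)$, whose entries are real and nonzero. Hence $\alpha_a/\alpha_b$ is real. We can therefore apply \eqref{imp} to a nonzero $\vartheta$ supported on $\{a,b\}$, and again $f_a=f_b$. We conclude that $J$ consists of a single edge $a$.

{\it Step 3: orders and phases.} Let $b\in C\setminus\{a\}$ and $\re\nu>0$. Take $\rho=t^r$ and
\[
v_a=t\nu,\qquad v_b=t\re\nu\pm i\,t^{r/r_b},\qquad v_k=t\re\nu\quad(k\ne a,b).
\]
Since all orders other than $r_a$ exceed $r$, \eqref{key} gives
\[
|\alpha_af_a\nu^r+\alpha_bf_b(\pm i)^{r_b}|\le c'\,|\alpha_a\nu^r+\alpha_b(\pm i)^{r_b}| .
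\]
This extends to $\re\nu\ge0$ by continuity. The right side cannot vanish there, since the left side would then equal $|\alpha_b||f_b-f_a|>0$. For $r\ge2$, the power $\nu^r$ takes every complex value on $\re\nu\ge0$. Hence $r=1$, and $\re\big((\pm i)^{r_b}\alpha_b/\alpha_a\big)>0$ for both signs. This is \eqref{cyc}.
\end{proof}

\begin{lemma}\label{l3}
If $F_\omega$ is connected and satisfies the cycle condition, then it is a cactus.
\end{lemma}

\begin{proof}
Otherwise two nodes are joined in $F_\omega$ by three internally disjoint paths. Let $n_1,n_2,n_3$ be the numbers of edges with a simple pole on these paths. Any two of the paths form a cycle, so $n_1+n_2=n_2+n_3=n_3+n_1=1$. Adding gives $2(n_1+n_2+n_3)=3$, which is impossible.
\end{proof}

For the converse we exclude hidden or superfluous unstable modes in the controllers, and require ordinary integral action at frequency zero.

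\begin{assumption}\label{as}
Each realization $(\Phi_k,\Lambda_k,\Psi_k)$ is minimal. The eigenvalues of $\Phi_k$ with nonnegative real part belong to $i\Omega$. A pole of $Y_k$ at zero, if present, is simple and has positive residue.
\end{assumption}

\begin{lemma}\label{l4}
Let Assumption~\ref{as} hold, and suppose that
\begin{itemize}
\item[(a)] $\Delta(s,0)\neq0$ whenever $\re s\ge0$ and $s\notin i\Omega$;
\item[(b)] $F_\omega$ is connected for every $\omega\in\Omega$;
\item[(c)] the cycle condition holds at every nonzero $\omega\in\Omega$.
\end{itemize}
Then the design is robust. Moreover, there is a constant $c$ such that, for all small $\delta$, every solution satisfies
\begin{equation}\label{err}
\limsup_{t\to\infty}\|z(t)\|\le c\,\|\delta\|\,|d| .
\end{equation}
\end{lemma}

\begin{proof}
Below, $c$ denotes positive constants that depend only on the design and on $\Omega$. Put $\sigma=\re s>0$ and $\mathcal N=\|x(0)\|+\|\eta(0)\|+|d|$. The functions $Y_k,Z_k$ are evaluated at $s/\tau_k$. In Steps 1 and 2 we fix $\omega\in\Omega$ and assume that $\varepsilon:=|s-i\omega|+\|\delta\|$ is small.

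{\it Step 1: there is no cancellation in the determinant.} Let $\omega\ne0$, and let $C$ be a cycle of $F_\omega$ with its simple pole on edge $a$. The numbers $u_k=s/\tau_k-i\omega$ satisfy $|u_k|\le c\varepsilon$ and $\sigma/2\le\re u_k\le2\sigma$. Put
\[
\Sigma=\sum_{k\in C}Z_k/\alpha_a,\qquad S=\sum_{b\in C\setminus\{a\}}|u_b|^{r_b}.
\]
For $b\ne a$ we have $u_b=\pm i|u_b|+O(\sigma)$, and hence $u_b^{r_b}=(-1)^{r_b/2}|u_b|^{r_b}+O(\varepsilon\sigma)$. By \eqref{cyc},
\[
\re\Sigma\ \ge\ \sigma/2-c\varepsilon\sigma-c|u_a|^2+S/c\ \ge\ S/c-c|u_a|^2 .
\]
Thus $S\le c(|\Sigma|+|u_a|^2)$. The triangle inequality gives $|u_a|\le c(|\Sigma|+S)$. Since $u_a$ is small, these two bounds imply $|u_a|+S\le c|\Sigma|$, that is,
\begin{equation}\label{loop}
\max_{k\in C}|Z_k|\le c\Big|\sum_{k\in C}Z_k\Big| .
\end{equation}

Let $T$ range over the spanning trees of $F_\omega$, and put $\mu=\max_T|Y_T|$. By Lemma~\ref{l3}, such a tree is obtained by deleting one edge from each cycle, independently. Therefore
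\[
\sum_TY_T=Y_{F_\omega}\prod_C\sum_{k\in C}Z_k,\qquad
\mu=|Y_{F_\omega}|\prod_C\max_{k\in C}|Z_k| ,
\]
and \eqref{loop} yields $\mu\le c|\sum_TY_T|$. The same inequality holds for $\omega=0$, because each $s^{n-1}Y_T$ then tends to a positive constant as $\varepsilon\to0$.

Now let $A$ be a forest that is not a spanning tree of $F_\omega$. Then $A\cap F_\omega$ extends to such a tree by adding at least one edge. We have $|Y_k|\ge1/(c\varepsilon)$ on $F_\omega$ and $|Y_k|\le c$ elsewhere, so $|Y_A|\le c\varepsilon\mu$. By \eqref{det}, $\Delta\ne0$ and
\begin{equation}\label{forest}
|Y_A|\le c|\Delta|\quad\text{for every forest }A .
\end{equation}

{\it Step 2: bounds near $i\omega$.} Solve \eqref{lap} for a component $\hat\lambda_l$ by Cramer's rule. In the numerator, expand each lower row as $Y_k(q_k^T,0)$ plus the remainder. A term that selects $Y_k(q_k^T,0)$ for $k\in A$ vanishes unless these rows are independent, that is, unless $A$ is a forest. Hence $\Delta\hat\lambda_l$ is a combination, with coefficients polynomial in $s$, of the components of $Y_Ah$ and of products $Y_Ag_k$. Here $A$ is a forest and $k\notin A$.

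By \eqref{forest}, the map from $h$ to $\hat\lambda$ is bounded:
\begin{equation}\label{gain}
\|YD^TM^{-1}\|\le c .
\end{equation}
Minimality gives $|g_k|\le c(1+|Y_k|)\|\eta(0)\|$. The set $(A\cup\{k\})\cap F_\omega$ contains at most one cycle. If it contains one, that cycle has an edge $a$ with a simple pole. Then $|Y_a|\le c/\sigma$, and deleting $a$ leaves a forest. In both cases \eqref{forest} gives $|Y_Ag_k|\le c|\Delta|\|\eta(0)\|/\sigma$. Since $\|h\|\le c\mathcal N/\sigma$, we obtain
\begin{equation}\label{kre}
\|\hat\lambda(s)\|\le c\,\mathcal N/\re s .
\end{equation}
The vectors $q_k$, $k\in F_\omega$, span $\R^{n-1}$, and $q_k^TM^{-1}=Z_k\cdot Y_kq_k^TM^{-1}$. Moreover, $M$ is symmetric. So \eqref{gain} also gives
\begin{equation}\label{small}
\|M^{-1}\|\le c\varepsilon,\qquad \|M^{-1}Dg\|\le c\|\eta(0)\| .
\end{equation}

{\it Step 3: the rest of the half-plane.} Remove from $\re s\ge0$ fixed discs about the points of $i\Omega$, small enough for Step 2 to apply in them. On the remaining set, for small $\delta$, we have $\|Y\|\le c$, $\|h\|\le c\mathcal N$ and $\|g\|\le c\mathcal N/(1+|s|)$. Also $\|M^{-1}\|\le c/(1+|s|)$. This is clear for large $|s|$, and it follows from (a) and compactness for the other $s$. Since $\hat\lambda=g-YD^TM^{-1}(h+Dg)$, the bound \eqref{kre} holds for all $\re s>0$.

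{\it Step 4: the time domain.} We use the argument of LeVeque and Trefethen \cite{LT} for the Kreiss matrix theorem. Each $\hat\lambda_l$ is strictly proper and rational, of degree at most some $N$ independent of $\delta$. On the line $\re s=1/t$ it is bounded by $c\mathcal Nt$. Its real and imaginary parts on that line are constant or take each value at most $2N$ times. Its total variation there is thus at most $8Nc\mathcal Nt$. Integration by parts in the inversion formula gives
\[
|\lambda_l(t)|\le\frac{e}{2\pi t}\int_{\re s=1/t}|\hat\lambda_l'(s)|\,|ds|\le\frac{4e}{\pi}Nc\,\mathcal N .
\]
This proves (R2).

Finally, $\hat y=M^{-1}(y(0)+Dg)+M^{-1}Q\hat d$. By \eqref{small} and Step 3, the first term and $M^{-1}$ are bounded on $\re s>0$, so they have no poles in $\re s\ge0$. Hence
\[
y(t)-\sum_{\omega\in\Omega}M^{-1}(i\omega,\delta)Qp_\omega e^{i\omega t}\to0 .
\]
By \eqref{small}, $\|M^{-1}(i\omega,\delta)\|\le c\|\delta\|$. This proves \eqref{err}, and with it (R1).
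\end{proof}

\begin{theorem}\label{th1}
In every robust design and for every nonzero $\omega\in\Omega$, the set $F_\omega$ is a spanning cactus and satisfies the cycle condition.

Conversely, under Assumption~\ref{as}, a design that satisfies (R1) and the cycle condition at all nonzero $\omega\in\Omega$ is robust, and it satisfies \eqref{err} for small $\delta$.
\end{theorem}

\begin{proof}
The first part consists of Lemmas~\ref{l1}--\ref{l3}. For the second we apply Lemma~\ref{l4}, in which (b) follows from Lemma~\ref{l1}. Suppose that (a) fails, so that $M(s,0)y_0=0$ with $y_0\ne0$, $\re s\ge0$ and $s\notin i\Omega$. Then $y=y_0e^{st}$, $\eta_k=(sI-\Phi_k)^{-1}\Lambda_kz_k$ is a complex solution with $d=0$ along which $z$ does not tend to zero. This contradicts (R1).
\end{proof}

\begin{corollary}\label{c1}
Consider a design that satisfies (R1) and Assumption~\ref{as}, and whose poles on the imaginary axis are simple. It is robust if and only if $F_\omega$ is a spanning tree for every nonzero $\omega\in\Omega$.
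\end{corollary}

\begin{remark}
Passive linear controllers have only simple poles on the imaginary axis. The spanning tree of \cite{DP} is therefore forced for every robust passive design. In particular, an optimal routing implemented by the linear controllers of \cite{BDP} is not robust if it sends a nonzero frequency through all edges of a cycle.
\end{remark}

\begin{remark}
The cycle condition has a circuit interpretation. An edge with a pole of order $r_k$, detuned by $\theta_k$, has impedance close to $\alpha_k(i\theta_k)^{r_k}$. Two simple poles can be detuned in opposite directions, and then their impedances can cancel. An even power does not change sign with $\theta_k$. Under \eqref{cyc}, such an edge acts as a resistance that damps the one oscillation circulating around the cycle.
\end{remark}

\section{Networks with failing edges}\label{s4}

When edge $k$ fails, its controller is replaced by $\lambda_k=0$. The other controllers are not informed and do not change. We first show that every spanning cactus can be used.

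\begin{lemma}\label{l5}
Let $F$ be a spanning cactus of $G$. There is a design with $F_\omega=F$ for all $\omega\in\Omega$, and with controllers of order at most $2|\Omega|+2$, that is robust and remains robust after any set of failures that leaves $F$ connected.
\end{lemma}

\begin{proof}
Let $\Omega'=\Omega\setminus\{0\}$, $\omega_-=\frac13\min_{\Omega'}|\omega|$ and $\omega_+=3\max_{\Omega'}|\omega|$. Define the real rational functions
\[
K(s)=1+\sum_{\omega\in\Omega}\frac1{s-i\omega},\qquad
R(s)=\Big(\frac{s+\omega_-}{s+\omega_+}\Big)^2\Big(1+\sum_{\omega\in\Omega'}\frac1{s-i\omega}\Big)^{-1}.
\]
The sums have nonnegative real part on $\re s\ge0$. So $1/K$ and $R$ are stable and bounded by one there, with simple zeros at $i\Omega$ and $i\Omega'$ respectively and no other zeros in that half-plane. Also $R(\infty)=1$ and $R(0)>0$. For $\omega\in\Omega'$, the argument of $(i\omega+\omega_-)/(i\omega+\omega_+)$ has modulus at least $\arctan3-\arctan\frac13>\pi/4$ and less than $\pi/2$. The square of this number is $R'(i\omega)$, so $\re R'(i\omega)<0$.

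Choose a spanning tree $T\subseteq F$. With gains $\kappa,\gamma>0$ to be fixed, take minimal realizations of
\begin{equation}\label{design}
Y_k=\frac{\kappa K}{\gamma R}\quad(k\in T),\qquad
Y_k=\kappa K\quad(k\in F\setminus T),\qquad Y_k=0\quad(k\notin F).
\end{equation}
Assumption~\ref{as} holds. Each cycle of $F$ has exactly one edge $a$ outside $T$. At $\omega\in\Omega'$ this edge has $r_a=1$, and the others have $r_b=2$ and $\alpha_b/\alpha_a=\gamma R'(i\omega)$. Thus (b) and (c) of Lemma~\ref{l4} hold whenever the set $F'\subseteq F$ of surviving edges is connected.

It remains to verify (a) for each such $F'$. Let $L_1$ and $L_2$ be the sums of $q_kq_k^T$ over $F'\setminus T$ and $F'\cap T$. At $\delta=0$,
\[
(DYD^T)^{-1}=\kappa^{-1}H(s),\qquad H=K^{-1}\Pi(\gamma R),\qquad \Pi(\rho)=\rho(L_2+\rho L_1)^{-1}.
\]
The matrices $L_1,L_2$ are positive semidefinite and their sum is positive definite. Diagonalizing them simultaneously shows that $\Pi(\rho)$ is congruent, by a constant matrix, to a diagonal matrix with entries $\rho/(t_i+(1-t_i)\rho)$, where $t_i\in[0,1]$. So $\Pi$ is analytic near $\rho=0$ and positive definite for $\rho>0$.

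For small $\gamma$, therefore, $H$ is stable and proper and $H(\infty)$ is positive definite. On $\re s\ge0$ the norm of $s(H(s)-H(\infty))$ is bounded by some $\kappa_0$, and $\|(I+\kappa^{-1}sH(\infty))^{-1}\|\le1$. Hence $I+\kappa^{-1}sH(s)$ is invertible there if $\kappa>\kappa_0$. Off $i\Omega$ the matrices $DYD^T$ and $H$ are both finite, hence invertible, and
\[
M=DYD^T\big(I+\kappa^{-1}sH(s)\big).
\]
This proves (a). There are finitely many sets $F'$, so one choice of $\gamma$ and then of $\kappa$ serves for all of them.
\end{proof}

\begin{theorem}\label{th2}
The following statements are equivalent.
\begin{itemize}
\item[(i)] Some robust design still satisfies (R1) after the failure of any one edge.
\item[(ii)] Some robust design remains robust after the failure of any one edge.
\item[(iii)] $G$ has a connected spanning subgraph in which every edge lies on exactly one cycle.
\end{itemize}
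Moreover, for every graph $G$ and every robust design, there is a set of at most two edges whose failure destroys (R1).
\end{theorem}

\begin{proof}
Lemma~\ref{l5} shows that (iii) implies (ii), and (ii) implies (i). Now take a robust design and a nonzero $\omega\in\Omega$. By Theorem~\ref{th1}, $F_\omega$ is a spanning cactus. By Lemma~\ref{l1}, any failure that disconnects $F_\omega$ destroys (R1). Under (i), $F_\omega$ thus has no bridge, which gives (iii). In general, a cactus is disconnected by deleting a bridge or two edges of one cycle.
\end{proof}

\begin{corollary}\label{c2}
For a simple graph of maximum degree three, the statements of Theorem~\ref{th2} hold if and only if the graph is Hamiltonian. Deciding whether they hold is NP-complete, even for planar, cubic, $3$-connected graphs.
\end{corollary}

\begin{proof}
A subgraph as in (iii) is a union of edge-disjoint cycles, so its degrees are positive and even. If they are at most three, it is a Hamiltonian cycle. Hamiltonicity of planar, cubic, $3$-connected graphs is NP-complete \cite{GJT}, and (iii) has the subgraph as a certificate.
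\end{proof}

\begin{example}\label{ex}
On the triangle used as an example in \cite{DP}, the design \eqref{design} puts double poles on two edges and simple poles on the third. It is robust before and after any one failure. The Petersen graph is $3$-edge-connected but not Hamiltonian, so every robust design on it loses balancing after some single failure. On a complete graph with $n\ge3$, one failure can be tolerated but two cannot, however large $n$ is.

These limits are due to the clocks alone. With $Y_k=K$ on all edges, (R1) holds after any failures that leave $G$ connected. Indeed, $1/(s+\mu K(s))$ is stable and vanishes on $i\Omega$ for every eigenvalue $\mu>0$ of the surviving Laplacian.
\end{example}

\section{Passive regulators on cycles}\label{s5}

Theorem~\ref{th1} concerns the flows. We now show that, for the controllers of \cite{DP,BDP}, cycles also destroy the balancing itself. These controllers have
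\begin{equation}\label{pas}
\Phi_k=-\Phi_k^T,\qquad \Lambda_k=-\Psi_k^T,\qquad \Gamma_k=-1,
\end{equation}
where the state may be absent on some edges. For $d=0$ and any $\delta$, the function $\|y\|^2+\sum_k\|\eta_k\|^2/\tau_k$ has derivative $-2\|z\|^2$. The free response therefore has $z\to0$.

Let Assumption~\ref{as} hold, and fix a nonzero $\omega\in\Omega$ and $j\in V_\omega$. Consider small $\delta$ with $\delta_k\ne0$ on $F_\omega$. Then $Y_k(i\omega/\tau_k)=1+i\chi_k$ with $\chi_k$ real. As a function of $\delta_k$, the number $\chi_k$ has a simple pole at zero if $k\in F_\omega$, and is continuous there otherwise. Put $L=DD^T$ and $p=Qe_j$. The demand $e_je^{i\omega t}$ produces the steady-state error $D^T\xi\, e^{i\omega t}$, where
\begin{equation}\label{ss}
\Big(i\omega I+L+i\sum_k\chi_kq_kq_k^T\Big)\xi=p .
\end{equation}
Let $\mathcal E(\delta)=\|D^T\xi\|$ be its amplitude.

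\begin{theorem}\label{th3}
Let Assumption~\ref{as} and \eqref{pas} hold, and let $F_\omega$ be connected. Let $W$ be the space of $\zeta\in\R^{n-1}$ with $q_k^T\zeta=0$ for every bridge $k$ of $F_\omega$. Then
\begin{equation}\label{lim}
\limsup_{\delta\to0}\mathcal E(\delta)^2=\max_{\zeta\in W}\big(2p^T\zeta-\zeta^TL\zeta\big).
\end{equation}
This number is zero if and only if $F_\omega$ is a tree. If $F_\omega$ has no bridge, it is strictly larger than the squared error amplitude of the static controller $\lambda=-z$.
\end{theorem}

\begin{proof}
Multiplying \eqref{ss} by $\xi^*$ and taking real parts gives
\begin{equation}\label{pow}
\|D^T\xi\|^2=\re\xi^*p .
\end{equation}
So $\xi$ is bounded, and by \eqref{ss} so is $\sum_{k\in F_\omega}\chi_k(q_k^T\xi)q_k$. A flow on $F_\omega$ is determined on the bridges by its divergence. Hence $\chi_kq_k^T\xi$ is bounded on each bridge. As $|\chi_k|\to\infty$, every limit point of $\xi$ lies in $W+iW$. By \eqref{pow},
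\[
\|D^T\xi\|^2=2\re\xi^*p-\|D^T\xi\|^2\le2p^T\re\xi-\|D^T\re\xi\|^2 ,
\]
which proves the upper bound in \eqref{lim}.

For the lower bound, let $\zeta_*$ be the maximizer. Then $L\zeta_*-p\perp W$, and the maximum equals $\|D^T\zeta_*\|^2$. Let $F^\circ$ be the set of edges of $F_\omega$ that are not bridges. The ends of such an edge are not joined by a path of bridges. So there are vectors $\zeta\in W$, arbitrarily close to $\zeta_*$, with $q_k^T\zeta\neq0$ for all $k\in F^\circ$. Fix one, and set $\delta_k=0$ outside $F_\omega$.

Since $F_\omega$ is connected, there is a real flow $\phi$ with
\[
D\phi=-\omega\zeta,\qquad \phi_k=\chi_kq_k^T\zeta\quad(k\notin F_\omega).
\]
Add to $\phi$ a large multiple of a circulation in $F_\omega$ that vanishes nowhere on $F^\circ$. Then the equations $\chi_k=\phi_k/q_k^T\zeta$, $k\in F^\circ$, can be solved with $\delta_k$ as small as desired. Keep these values fixed, and let $\delta_k\to0$ on the bridges.

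Let $\xi'$ solve \eqref{ss} with $p$ replaced by $p'=p+L(\zeta-\zeta_*)$. As above, $\xi'$ is bounded and its limit points $\xi_\infty$ lie in $W+iW$. They satisfy
\[
\Big(i\omega I+L+i\sum_{k\text{ not a bridge of }F_\omega}\chi_kq_kq_k^T\Big)\xi_\infty-p'\ \perp\ W .
\]
Because $L$ is positive definite, this has at most one solution in $W+iW$. By the choice of $\phi$ and $p'$, the vector $\zeta$ is a solution. Hence $\xi'\to\zeta$. Applying \eqref{pow} to $\xi'-\xi$ gives $\|D^T(\xi'-\xi)\|\le\|D^T(\zeta-\zeta_*)\|$. Therefore
\[
\limsup_{\delta\to0}\mathcal E(\delta)\ge\|D^T\zeta\|-\|D^T(\zeta-\zeta_*)\|,
\]
and letting $\zeta\to\zeta_*$ proves \eqref{lim}.

If $F_\omega$ is a tree, then $W=\{0\}$. Otherwise, the set $U$ of nodes joined to $j$ by paths of bridges is a proper subset of $V$. Then $Q\one_U\in W$ and $p^TQ\one_U=1-|U|/n>0$, so the maximum is positive. If there is no bridge, the maximum is $p^TL^{-1}p$. The static controller gives $p^TL(L^2+\omega^2I)^{-1}p$, which is smaller.
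\end{proof}

\setcounter{example}{0}
\begin{example}
(Cont'd) On the triangle, $L=3I$ and $\|p\|^2=2/3$. With passive internal models on two edges, the error tends to zero with the clock errors. With a third one added, the worst squared error tends to $2/9$. With none at all, the squared error is $2/(9+\omega^2)$.
\end{example}

\section{Conclusions}\label{s6}

For exact balancing of sinusoidal demand by linear time-invariant edge controllers, independent clocks limit the redundancy of the internal models. Passive controllers are confined to spanning trees, and general controllers to spanning cacti. One edge failure can be tolerated precisely on networks with a bridgeless spanning cactus, and two failures on none.

These are worst-case statements over constant clock errors, and they do not estimate how often a harmful combination of errors occurs. They also leave aside damped internal models, which give up exact balancing, as well as adaptive controllers and controllers that share a clock. Theorem~\ref{th2} shows that any design that keeps its flows bounded under clock errors and survives every double failure has to leave the class studied here.

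\end{document}
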